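# Consensus on Nonreciprocal Matrix-weighted Time-varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus on matrix-weighted time-varying networks in which the two directions of an edge may carry different weights. We first prove a matrix version of the cut-balance theorem. Suppose that a network is within a sufficiently small relative error of a balanced network whose positive semi-definite weights have finitely many ranges and bounded condition numbers on those ranges. Then, under arbitrary switching, all trajectories converge, and consensus holds if and only if the algebraic connectivity of the integral network tends to infinity.

We then ask how large a mismatch between the two gains of an edge can be tolerated in the worst case. For $n\ge3$ agents in dimension $d\ge2$, and positive definite weights of condition number at most a fixed $\kappa>1$, this margin is $\left(2\sqrt\kappa/(\kappa+1)\right)^n$ up to factors polynomial in $n$. For a prescribed family of positive definite weights with bounded condition numbers, every bounded gain ratio is tolerated if the family commutes, and the margin is exponentially small otherwise. The lower bounds follow from an exact formula for the worst-case amplification of measurement errors on undirected networks with such a condition number bound.

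## I. Introduction

For scalar weights, consensus on time-varying networks does not require neighbors to treat each other equally. Following the work of Moreau [1], Hendrickx and Tsitsiklis [2] showed that a bounded ratio between the influences in the two directions of each edge, or of each cut, is enough. All trajectories then converge, and the edges of infinite total weight decide whether consensus is reached. The ratio may be any finite number, whatever the size of the network.

Matrix weights allow the components of neighboring states to interact [3]. Pan, Shao, Mesbahi, Xi and Li [4] introduced the matrix-weighted integral network for undirected time-varying networks. For periodic networks, they characterized consensus by its Laplacian null space and showed that a positive spanning tree is sufficient. Cluster consensus [5], discrete-time protocols [6] and $\mathcal H_2$ performance [7] have since been studied on undirected networks. For directed networks, sufficient conditions based on balance, degree dominance and grounding appear in [8].

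These results leave a basic question open. The analysis in [4] assumes that both endpoints of an edge apply exactly the same weight, which two separate controllers do only approximately. Matrix weights do not preserve the convex hull of the states, so the sorting argument of [2] is unavailable. Does the integral network still decide consensus when reciprocity is inexact, and how inexact may it be?

We answer this question with three results.

1. The integral network does decide consensus for networks sufficiently close to a balanced one, provided that the balanced weights have finitely many ranges and bounded condition numbers on them. No dwell time, periodicity or uniform connectivity is needed (Theorem 8).
2. For positive definite weights of condition number at most $\kappa>1$, with $d\ge2$ and $n\ge3$, the worst-case tolerable relative mismatch $\varepsilon_n$ between the two gains of an edge satisfies
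$$
\frac{n(s-1)^2}{2s^{n+1}}\le\varepsilon_n\le\frac{n(n-1)}{(s-1)s^{n-2}},\qquad s=\frac{\kappa+1}{2\sqrt\kappa}.
$$
Above the upper bound, a periodic network diverges exponentially although all its edges are positive definite at all times (Theorem 11).
3. Any two noncommuting positive definite weights already make the margin exponentially small in $n$. Commuting families with bounded condition numbers behave like scalar weights (Theorem 12).

For fixed $\kappa$, the two bounds in item 2 differ by a factor of order $n$, which we do not remove. The margins are worst cases over all switching signals, with no restriction on the period.

Two general ideas come from earlier work. Boundedness of perturbed iterations over finitely many subspaces goes back to Aharoni, Duchet and Wajnryb [9] and Meshulam [10]. Finite length of unrestricted products of projections was proved by Güntürk and Thao [11]. Lemma 7 is a continuous-time relative of these results for balanced networks. The exact constants come from a Lyapunov function indexed by the partitions of the agents.

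Notation and the problem are set out in §II and §III. The convergence theorem is proved in §IV, and the divergent periodic networks are constructed in §V. Numerical values are given in §VI, and §VII concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For $x=(x_1,\dots,x_n)\in\mathbb R^{dn}$, let $\|x\|_1=\sum_i\|x_i\|$. Eigenvalues of symmetric matrices are listed in increasing order, and $\Pi_U$ is the orthogonal projection onto a subspace $U$.

For $\kappa\ge1$, let $\mathcal W_\kappa$ be the set of symmetric positive definite $d\times d$ matrices of condition number at most $\kappa$. Throughout,
$$
s=\frac{\kappa+1}{2\sqrt\kappa},\qquad \theta=\arccos(1/s).
$$
The following inequality is classical.

**Lemma 1** [12]. *If $W\in\mathcal W_\kappa$, then $z^\top Wz\ge\|z\|\,\|Wz\|/s$ for all $z$.*

*Proof.* Scale $W$ so that $I\preceq W\preceq\kappa I$. Then $(W-I)(\kappa I-W)\succeq0$, and hence
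$$
(\kappa+1)z^\top Wz\ge\|Wz\|^2+\kappa\|z\|^2\ge2\sqrt\kappa\,\|z\|\,\|Wz\|.\qquad\blacksquare
$$

Equality is attained in the plane, which we identify with $\mathbb C$. The matrices
$$
W_\pm=\begin{bmatrix}\cos\theta&\pm\sin\theta\\ \pm\sin\theta&2s-\cos\theta\end{bmatrix}\tag{1}
$$
have eigenvalues $\kappa^{1/2}$ and $\kappa^{-1/2}$, and they map $1$ to $e^{\pm\mathrm i\theta}$. Conjugating by a rotation gives matrices $W_\pm(z)\in\mathcal W_\kappa$, continuous in $z\ne0$, such that
$$
W_\pm(z)z=e^{\pm\mathrm i\theta}z.
$$
Any planar weight in $\mathcal W_\kappa$ extends to dimension $d>2$ by a suitable multiple of the identity on the remaining coordinates.

**Lemma 2** [2, Theorem 1]. *Let $a_{ij}(t)\ge0$ be locally integrable, with $a_{ij}\le Ka_{ji}$ for some constant $K$. Every solution of the scalar system $\dot x_i=\sum_ja_{ij}(x_j-x_i)$ converges. The limits of $x_i$ and $x_j$ agree whenever $\int_0^\infty a_{ij}\,dt=\infty$.*

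We also use the following standard fact. A maximum of finitely many absolutely continuous functions is nonincreasing if, at almost every time, each maximizing function has nonpositive derivative.

## III. Problem Formulation

Let $n\ge2$ agents with states $x_i\in\mathbb R^d$ obey
$$
\dot x_i=-\sum_{j\ne i}A_{ij}(t)(x_i-x_j),\qquad\text{that is,}\qquad\dot x=-L(t)x.\tag{2}
$$
Each $A_{ij}(t)$ is symmetric, positive semi-definite and locally integrable in $t$. We do not assume $A_{ij}=A_{ji}$. The system *reaches consensus* if every solution converges to a point of $\mathcal R=\operatorname{range}(\mathbf 1_n\otimes I_d)$.

We use a symmetrized, unnormalized version of the integral network of [4]. It is the undirected network with weights $\int_0^t(A_{ij}+A_{ji})\,d\tau$, and its Laplacian is denoted by $\widetilde L_{[0,t)}$. Define the subspace
$$
\mathcal N=\Big\{v\in\mathbb R^{dn}:\ \sup_{t>0}v^\top\widetilde L_{[0,t)}v<\infty\Big\}\supseteq\mathcal R.
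$$
An edge $\{i,j\}$ is *persistent* if $\int_0^\infty\|A_{ij}+A_{ji}\|\,dt=\infty$.

**Definition 3.** Let $0\le\varepsilon<1$. The network is *$\varepsilon$-balanced* if there are locally integrable positive semi-definite *reference weights* $B_{ij}(t)$ such that, at all times,
$$
\sum_jB_{ij}=\sum_jB_{ji}\quad\text{for all }i,\qquad
\|(A_{ij}-B_{ij})z\|\le\varepsilon\|B_{ij}z\|\quad\text{for all }i,j,z.\tag{3}
$$

For scalar weights, Hoffman's circulation theorem [13] shows that this is exactly the cut-balance condition of [2], with ratio $K=(1+\varepsilon)/(1-\varepsilon)$.

The simplest instance of (3) arises when the endpoints of each edge use the same matrix with different scalar gains.

**Definition 4.** Let $\emptyset\ne\mathcal W\subseteq\mathcal W_\kappa$. A *$(\mathcal W,\varepsilon)$-network* has weights $A_{ij}(t)=a_{ij}(t)W_{ij}(t)$, where
$$
W_{ij}=W_{ji}\in\mathcal W,\qquad a_{ij}\ge0,\qquad|a_{ij}-a_{ji}|\le\varepsilon(a_{ij}+a_{ji}).
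$$
The *reciprocity margin* $\varepsilon_n(\mathcal W)$ is the supremum of those $\varepsilon\in[0,1)$ for which every $(\mathcal W,\varepsilon)$-network on $n$ agents with a connected graph of persistent edges reaches consensus.

Such a network satisfies (3) with $B_{ij}=(A_{ij}+A_{ji})/2$. A margin of $1$ means that every bounded gain ratio is tolerated.

Our constructions use approximate reachability. Given a class of piecewise constant inputs closed under concatenation, write $x\rightsquigarrow x'$ if $x'$ is a limit of states reachable from $x$ in finite time. This relation is transitive, since solutions depend continuously on initial states. It is preserved by limits in $x'$ and by a common translation of all agents. In this sense, any group of agents can be moved to its mean while the others stay fixed: one runs a connected undirected network with positive definite weights on the group for a long time.

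## IV. Consensus on General Nonreciprocal Time-varying Networks

We impose the following condition on the reference weights.

**Assumption 1.** There are $\kappa\ge1$ and a finite set $\mathcal K$ of subspaces of $\mathbb R^d$ such that the range of every nonzero $B_{ij}(t)$ belongs to $\mathcal K$, and the ratio of its largest to its smallest nonzero eigenvalue is at most $\kappa$.

The assumption holds, for example, for arbitrary nonnegative multiples of finitely many positive semi-definite matrices.

The proof of the convergence theorem has three steps. We bound the effect of measurement errors on the reference network. By duality, this bounds the total interaction along a trajectory. That bound then absorbs the mismatch in (3).

The constants for the first step are
$$
r_q=\frac1q\sum_{l=1}^{q-1}(q-l)s^l,\qquad\text{equivalently,}\qquad r_1=0,\quad r_{q+1}=\frac{qs}{q+1}(r_q+1).\tag{4}
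$$
Define $\phi(1)=0$ and $\phi(q)=\phi(q-1)+\frac q{q-1}r_q^2$ for $q\ge2$.

**Lemma 5.** *For all positive integers $a$ and $b$,*
$$
\phi(a+b)-\phi(a)-\phi(b)\ge\frac{ab}{a+b}\,s^2(r_a+r_b+1)^2.\tag{5}
$$

*Proof.* For $q\ge1$, put $\delta_q=2r_{q+1}/q=2s(r_q+1)/(q+1)$. Then $\delta_1=s$ and $\phi(q+1)-\phi(q)=q(q+1)\delta_q^2/4$. Expanding in powers of $s-1$ and using $\sum_{l=0}^{q-1}(q-l)\binom lj=\binom{q+1}{j+2}$ gives
$$
\delta_q=s\sum_{j\ge0}\frac2{(j+1)(j+2)}\binom{q-1}j(s-1)^j.
$$
Thus $\delta_q$ is nondecreasing and convex in $q$.

Assume $a\ge b$, and set $\Delta=\delta_{a+1}-\delta_a\ge0$. The numbers
$$
\omega_k=\frac{a+2k+1}{b(a+b)},\qquad0\le k<b,
$$
increase with $k$ and sum to one, so $\sum_kk\omega_k\ge(b-1)/2$. Monotonicity of $\delta_q$, Jensen's inequality and the bound $\delta_{a+k}\ge\delta_a+k\Delta$ give
$$
\begin{aligned}
4[\phi(a+b)-\phi(a)-\phi(b)]
&=\sum_{k=0}^{b-1}(a+k)(a+k+1)\delta_{a+k}^2-\sum_{k=1}^{b-1}k(k+1)\delta_k^2\\
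&\ge ab(a+b)\sum_{k=0}^{b-1}\omega_k\delta_{a+k}^2\\
&\ge ab(a+b)\Big(\delta_a+\frac{b-1}2\Delta\Big)^2.
\end{aligned}
$$
On the other hand,
$$
\begin{aligned}
2s(r_a+r_b+1)&=(a+1)\delta_a+(b-1)\delta_b+2(\delta_b-\delta_1)\\
&\le(a+b)\delta_a+2(b-1)\Delta\\
&\le(a+b)\Big(\delta_a+\frac{b-1}2\Delta\Big).
\end{aligned}
$$
The last step holds because either $b=1$ or $a+b\ge4$. Together, the two estimates give (5). ∎

**Theorem 6.** *Let $B_{ij}(t)=B_{ji}(t)\in\mathcal W_\kappa\cup\{0\}$ be locally integrable. Let $h_{ij}(t)=-h_{ji}(t)$ be measurable errors with $\|h_{ij}\|\le1$. The solution of*
$$
\dot y_i=-\sum_{j\ne i}B_{ij}(t)\big(y_i-y_j-h_{ij}(t)\big),\qquad y(0)=0,\tag{6}
$$
*satisfies $\|y_i(t)\|\le r_n$ for all $i$ and $t$. For every $n$, $\kappa$ and $d\ge2$, no smaller constant is valid for all such weights and errors.*

*Proof.* (Upper bound) For a partition $\mathcal P$ of the agents, let $c_C$ be the mean of the states in a block $C$. Define
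$$
V_{\mathcal P}(y)=\sum_{C\in\mathcal P}\Big(|C|\,\|c_C\|^2+\phi(|C|)\Big),\qquad V(y)=\max_{\mathcal P}V_{\mathcal P}(y).
$$
Let $\mathcal P$ attain the maximum, and let $C$ be a block of size $a$. If $a\ge2$, detaching an agent $i$ from $C$ changes $V_{\mathcal P}$ by $\frac a{a-1}(\|y_i-c_C\|^2-r_a^2)$. Hence
$$
\|y_i-c_C\|\le r_a\qquad(i\in C),\tag{7}
$$
which is trivially true for $a=1$ as well. Merging $C$ with another block $D$ of size $b$ changes $V_{\mathcal P}$ by
$$
\phi(a+b)-\phi(a)-\phi(b)-\frac{ab}{a+b}\|c_C-c_D\|^2.
$$
This change is nonpositive, so Lemma 5 gives
$$
\|c_C-c_D\|\ge s(r_a+r_b+1).\tag{8}
$$

For $i\in C$ and $j\in D$, write $z_{ij}=c_C-c_D$. Along (6),
$$
\dot V_{\mathcal P}=-2\sum_{i<j}z_{ij}^\top B_{ij}(y_i-y_j-h_{ij}).
$$
Pairs in the same block contribute zero. For any other pair, (7) gives $y_i-y_j-h_{ij}=z_{ij}+w$ with $\|w\|\le r_a+r_b+1$. By Lemma 1 and (8),
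$$
z_{ij}^\top B_{ij}(z_{ij}+w)\ge\|B_{ij}z_{ij}\|\big(\|z_{ij}\|/s-\|w\|\big)\ge0.
$$
Thus $V(y(t))$ is nonincreasing.

Lemma 5 shows that $\phi$ is superadditive, so $V(0)=\phi(n)$. The mean of all agents stays at zero, so the one-block partition has value $\phi(n)$ at every time. It therefore always attains the maximum, and (7) gives $\|y_i(t)\|\le r_n$.

(Sharpness) We work in the plane. We show by induction that, for $q$ agents and any unit vector $e$, one has $0\rightsquigarrow y$ for some $y$ with $y_q=r_qe$. The case $q=1$ is trivial.

Suppose that the first $q$ agents are at $c$ and agent $q+1$ is at $c+z$. Use the induction hypothesis within the first $q$ agents to move agent $q$ to $c+r_qe$. Activate the edge $\{q,q+1\}$ for time $\tau$, with weight $W$ and error $h_{q+1,q}=e$. Then average the first $q$ agents. This changes $z$ by
$$
\tau\,\frac{q+1}q\,W\big((r_q+1)e-z\big)+O(\tau^2).
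$$
Alternate the choices $(W,e)=(W_\pm,e^{\pm\mathrm i\theta})$ and let $\tau\to0$. By (1), the limiting motion is
$$
\dot z=\frac{q+1}q\left(\begin{bmatrix}r_q+1\\0\end{bmatrix}-\begin{bmatrix}\cos\theta&0\\0&2s-\cos\theta\end{bmatrix}z\right).
$$
Hence $z$ tends to $s(r_q+1)$ on the real axis. The total mean is zero, so $y_{q+1}=qz/(q+1)$ tends to $r_{q+1}$. Rotating the construction completes the induction. ∎

For $\kappa=1$, the constant is $r_n=(n-1)/2$. For every fixed $\kappa>1$, it is of order $s^n/n$.

Let $L_B$ be the Laplacian of the reference network, and write
$$
F(t)=\sum_{i\ne j}\big\|B_{ij}(t)\big(x_i(t)-x_j(t)\big)\big\|.
$$

**Lemma 7.** *Let the weights $B_{ij}$ satisfy the balance equation in (3) and Assumption 1. There is a constant $g$, depending only on $n,d,\kappa$ and $\mathcal K$, such that every solution of $\dot x=-L_Bx+u$ with locally integrable $u$ satisfies*
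$$
\int_{t_0}^TF\,dt\le g\Big(\|x(t_0)\|_1+\int_{t_0}^T\|u\|_1\,dt\Big)\qquad(0\le t_0\le T).\tag{9}
$$
*If $B_{ij}=B_{ji}\in\mathcal W_\kappa\cup\{0\}$ at all times, one may take $g=2r_n$.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$. We first find $g$ such that $\max_i\|y_i(t)\|\le g$ for every solution of
$$
\dot y=-L_B^\top y+\sum_{i\ne j}(\mathbf e_i-\mathbf e_j)\otimes B_{ij}h_{ij},\qquad y(0)=0,\qquad\|h_{ij}\|\le1.\tag{10}
$$
In the undirected definite case, this is (6) with errors $h_{ij}-h_{ji}$. Theorem 6 then gives $g=2r_n$.

In general, consider the finitely many linear maps $Q:y\mapsto\Pi_S(y_i-y_j)$, where $S\in\mathcal K$ and $i\ne j$. Let $\mathcal U$ consist of $\mathbb R^{dn}$ and all intersections of their null spaces. By finiteness, there is $\gamma>0$ such that
$$
\|Qp\|\ge\gamma\operatorname{dist}(p,U\cap\operatorname{null}Q)\qquad\text{for all }Q,\ U\in\mathcal U,\ p\in U.
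$$
Set $\psi_0=0$ and $\psi_{k+1}=\psi_k+\big(2s(\sqrt{\psi_k}+1)/\gamma\big)^2$. Define
$$
V(y)=\max_{U\in\mathcal U}\big(\|\Pi_Uy\|^2+\psi_{\operatorname{codim}U}\big).
$$
Let $U$ attain the maximum. Put $k=\operatorname{codim}U$, $p=\Pi_Uy$ and $w=y-p$. Comparison with $\mathbb R^{dn}$ gives $\|w\|^2\le\psi_k$. If $Qp\ne0$, comparison with the smaller space $U'=U\cap\operatorname{null}Q$ gives $\operatorname{dist}(p,U')^2\ge\psi_{k+1}-\psi_k$. Therefore, for each $Q$,
$$
Qp=0\qquad\text{or}\qquad\|Qp\|\ge2s(\sqrt{\psi_k}+1).\tag{11}
$$

Write $z_{ij}=p_i-p_j$. Balance implies $p^\top L_Bp=\frac12\sum_{i\ne j}z_{ij}^\top B_{ij}z_{ij}$. Consequently,
$$
\frac12\frac d{dt}\|\Pi_Uy\|^2=-\sum_{i\ne j}z_{ij}^\top B_{ij}\Big(\frac{z_{ij}}2+w_i-h_{ij}\Big).
$$
Apply Lemma 1 on the range $S$ of a nonzero $B_{ij}$. The corresponding summand is at least
$$
\|B_{ij}z_{ij}\|\Big(\frac{\|\Pi_Sz_{ij}\|}{2s}-\sqrt{\psi_k}-1\Big),
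$$
which is nonnegative by (11). Hence $\|y(t)\|^2\le V(y(t))\le V(0)\le\psi_{dn}$, and we may take $g=\sqrt{\psi_{dn}}$.

To obtain (9), let $h_{ij}(t)$ be the unit vector along $B_{ij}(x_i-x_j)$, or zero when that vector vanishes. Solve (10) with the time-reversed data $B_{ij}(T-t)$ and $h_{ij}(T-t)$, and put $\xi(t)=y(T-t)$. Then $\xi(T)=0$, $\|\xi_i(t)\|\le g$, and
$$
\frac d{dt}\,\xi^\top x=-F+\xi^\top u.
$$
Integration over $[t_0,T]$ proves (9). ∎

**Theorem 8.** *Let the network be $\varepsilon$-balanced, with reference weights satisfying Assumption 1. Suppose that $\varepsilon g<1$, where $g$ is given by Lemma 7. Then:*

1. *Every solution of (2) has finite length and converges.*
2. *The set of all limits is exactly $\mathcal N$.*
3. *Consensus is reached if and only if $\lambda_{d+1}(\widetilde L_{[0,t)})\to\infty$ as $t\to\infty$.*

*If $B_{ij}=B_{ji}\in\mathcal W_\kappa\cup\{0\}$ at all times, these conclusions hold whenever $\varepsilon<1/(2r_n)$. In that case, consensus is equivalent to connectivity of the graph of persistent edges.*

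*Proof.* (Convergence) By (3), $\|(L-L_B)x\|_1\le\varepsilon F$. For a solution of $\dot x=-Lx+u$, apply Lemma 7 with input $u-(L-L_B)x$. This gives
$$
\int_{t_0}^TF\,dt\le\frac g{1-\varepsilon g}\Big(\|x(t_0)\|_1+\int_{t_0}^T\|u\|_1\,dt\Big),\qquad\|\dot x\|_1\le2F+\|u\|_1.\tag{12}
$$
Taking $u=0$ and letting $T\to\infty$ proves the first claim.

(Limits) By (3), $(A_{ij}-B_{ij})^2\preceq\varepsilon^2B_{ij}^2$. Since the matrix square root is monotone,
$$
(1-\varepsilon)B_{ij}\preceq A_{ij}\preceq(1+\varepsilon)B_{ij}.
$$
Call a triple $(i,j,S)$ persistent if $\|B_{ij}(t)\|$ has infinite integral over the times at which $B_{ij}(t)$ has range $S$. Assumption 1 gives
$$
\mathcal N=\{v:\ \Pi_S(v_i-v_j)=0\text{ for every persistent triple }(i,j,S)\}.\tag{13}
$$
When $B_{ij}$ has range $S$, we have $\|B_{ij}z\|\ge\|B_{ij}\|\,\|\Pi_Sz\|/\kappa$. Since $F$ is integrable, the limit of every solution lies in $\mathcal N$.

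Conversely, let $v\in\mathcal N$. By (3) and (13), $\|L(t)v\|_1$ is integrable. Transition matrices are invertible, so for each $t_0$ there is a solution of (2) with $x(t_0)=v$. Applying (12) to $x-v$, with $u=-Lv$, yields
$$
\|x(\infty)-v\|_1\le\Big(1+\frac{2g}{1-\varepsilon g}\Big)\int_{t_0}^\infty\|Lv\|_1\,dt.
$$
The right side tends to zero as $t_0\to\infty$. The limits form a linear subspace, which is closed, so $v$ is a limit.

(Consensus) It follows that consensus is equivalent to $\mathcal N=\mathcal R$. For each $\alpha>0$, the compact sets
$$
\{v\perp\mathcal R:\ \|v\|=1,\ v^\top\widetilde L_{[0,t)}v\le\alpha\}
$$
decrease with $t$. They have a common point if and only if $\lambda_{d+1}(\widetilde L_{[0,t)})\le\alpha$ for all $t$. This eigenvalue is nondecreasing in $t$, which proves the third claim.

In the undirected definite case, take $g=2r_n$. Then (13) says that $v_i=v_j$ on every persistent edge, which proves the last statement. ∎

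**Remark 9.** For a periodic network of period $T$, one has $\mathcal N=\operatorname{null}(\widetilde L_{[0,T)})$. When $\varepsilon=0$, the average is conserved. Thus the undirected, piecewise constant periodic case of Theorem 8 recovers the periodic criteria of [4]. When $\varepsilon>0$, the consensus value need not be the initial average.

## V. Divergence on Periodic Nonreciprocal Time-varying Networks

Fix $\mathcal W$ and $0<\varepsilon<1$. In this section, $\rightsquigarrow$ refers to piecewise constant $(\mathcal W,\varepsilon)$-networks without measurement errors.

We say that *$q$ agents can be destabilized* if a transition matrix of such a network on $q$ agents has spectral radius greater than one. This property survives the addition of isolated agents. By continuity, it also survives adding a small common constant to all gains. Repeating the schedule therefore gives, for every $n\ge q$, a periodic $(\mathcal W,\varepsilon)$-network on $n$ agents in which every edge is positive definite at all times. Since transition matrices fix $\mathcal R$ pointwise, some solution has exponentially growing disagreement.

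We build these schedules by adding one agent at a time to a cluster. Call a $d\times d$ matrix $M$ a *$q$-response* if, on $q$ agents,
$$
(0,\dots,0,v)\rightsquigarrow(Mv,\dots,Mv)\qquad\text{for every }v\in\mathbb R^d.
$$
The schedule may depend on $v$. Let $\mathcal M_q$ be the closed set of $q$-responses and $\mathcal C_q$ its closed convex hull. Let $\mathcal D_q$ be the closed convex cone generated by the pairs $(W,MW)$ with $W\in\mathcal W$ and $M\in\mathcal M_q$. This cone also contains $(W,MW)$ for every $M\in\mathcal C_q$. For a state of $q+1$ agents, write $[c,z]=(c,\dots,c,c+z)$.

**Lemma 10.** *Let $(X(t),Y(t))\in\mathcal D_q$ be piecewise continuous, and let*
$$
\dot c=Yz,\qquad\dot z=-(X+Y)z.\tag{14}
$$
*Then $[c(0),z(0)]\rightsquigarrow[c(t),z(t)]$ for all $t\ge0$. If $z$ is unbounded, then $q+1$ agents can be destabilized.*

*Proof.* Starting from $[c,z]$, activate the undirected edge $\{q,q+1\}$ with weight $W$ for time $\tau$. Agent $q$ moves by $v=\frac12(I-e^{-2\tau W})z$, and agent $q+1$ moves by $-v$. Applying a response $M$ to the first $q$ agents gives
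$$
[c,z]\rightsquigarrow[c+Mv,\ z-v-Mv].
$$
This linear map agrees to first order in $\tau$ with the flow of (14) for $(X,Y)=(W,MW)$. The Lie product formula proves the first claim for constant nonnegative combinations of such pairs. Concatenation and passage to the limit prove it in general.

For the second claim, we use a standard trace argument for matrix semigroups [14]. Let $\mathcal T$ be the closure of the set of transition matrices on $q+1$ agents. It is a semigroup and contains the map $J$ that averages the first $q$ agents. For $\Phi\in\mathcal T$, define $N_\Phi$ by
$$
J\Phi[0,z]=[\,\cdot\,,N_\Phi z].
$$
Translation invariance gives $N_{\Phi'J\Phi}=N_{\Phi'}N_\Phi$, so these matrices form a semigroup $\Sigma$. It is unbounded by the first claim and the hypothesis on $z$.

Let $\mathcal A$ be the unital algebra generated by $\mathcal W$. Every block of every $\Phi\in\mathcal T$ lies in $\mathcal A$, so $\Sigma\subseteq\mathcal A$. The complete graph with weights $W/(q+1)$ shows that $e^{-tW}\in\Sigma$ for all $t\ge0$ and $W\in\mathcal W$. Thus $\Sigma$ contains a basis $N_1,\dots,N_m$ of $\mathcal A$.

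The algebra $\mathcal A$ is closed under transposition, so $N\mapsto\max_l|\operatorname{tr}(NN_l)|$ is a norm on it. The trace is therefore unbounded on $\Sigma$, and some $N_\Phi$ has spectral radius greater than one. Its eigenvalues are eigenvalues of $J\Phi\in\mathcal T$. Any transition matrix close enough to $J\Phi$ also has spectral radius greater than one. ∎

The recursion starts with two agents. Give them a common matrix $W(t)$ and gains $a_{12}=(1+\sigma)/2$ and $a_{21}=(1-\sigma)/2$, where $|\sigma(t)|\le\varepsilon$. Their difference $z=x_2-x_1$ and their mean $\bar x$ obey
$$
\dot z=-Wz,\qquad\dot{\bar x}=\frac\sigma2Wz.\tag{15}
$$

**Theorem 11.** *Let $d\ge2$, $n\ge3$ and $\kappa>1$. Then*
$$
\frac{n(s-1)^2}{2s^{n+1}}\le\frac1{2r_n}\le\varepsilon_n(\mathcal W_\kappa)\le\frac{n(n-1)}{(s-1)s^{n-2}}.\tag{16}
$$
*For every $\varepsilon<1$ above the upper bound, there is a periodic, piecewise constant $(\mathcal W_\kappa,\varepsilon)$-network on $n$ agents whose edges are all positive definite at all times and which has an exponentially growing solution. In particular, for fixed $\kappa$,*
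$$
\lim_{n\to\infty}\varepsilon_n(\mathcal W_\kappa)^{1/n}=\frac{2\sqrt\kappa}{\kappa+1},
$$
*and for fixed $n$, $\varepsilon_n(\mathcal W_\kappa)=\Theta(\kappa^{-(n-1)/2})$ as $\kappa\to\infty$.*

*Proof.* (Lower bound) Theorem 8 gives $\varepsilon_n(\mathcal W_\kappa)\ge1/(2r_n)$. Moreover,
$$
r_n\le\frac{s^n}n\sum_{l\ge1}ls^{-l}=\frac{s^{n+1}}{n(s-1)^2}.
$$

(Upper bound) It suffices to take $d=2$. Identify a complex number with the matrix of multiplication by it, and let $D(m,\eta)$ be the closed disc with center $m$ and radius $\eta$.

In (15), choose $W=W_+(z)$, so that $z(t)=\exp(-te^{\mathrm i\theta})z(0)$. After approximation by piecewise constant inputs, this shows that $\mathcal M_2$ contains all numbers
$$
\frac12+\frac12\int_0^\infty\sigma(t)e^{\mathrm i\theta}\exp(-te^{\mathrm i\theta})\,dt,\qquad|\sigma|\le\varepsilon.
$$
These form a convex set. Its support function about $1/2$, in any unit direction, has the form
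$$
\frac\varepsilon2\int_0^\infty e^{-t\cos\theta}\,|\cos(t\sin\theta+\alpha)|\,dt
$$
for some real $\alpha$. Since $|\cos|\ge\cos^2$, this is at least
$$
\frac\varepsilon4\Big(s-\frac1{|\cos\theta-2\mathrm i\sin\theta|}\Big)\ge\frac{\varepsilon(s-1)}4.
$$
Hence $D\big(1/2,\varepsilon(s-1)/4\big)\subseteq\mathcal M_2$.

Now suppose that $D(m,\eta)\subseteq\mathcal M_q$, with $m$ real. For $|\zeta|\le\eta$, choose
$$
(X,Y)=\frac s2\sum_\pm\Big(W_\pm(z),\ (m+\zeta e^{\mp\mathrm i\theta})W_\pm(z)\Big)\in\mathcal D_q.
$$
Then $Xz=z$ and $Yz=(m+s\zeta)z$. Thus (14) realizes
$$
\dot c=\mu z,\qquad\dot z=-(1+\mu)z\tag{17}
$$
for every $\mu$ in the larger disc $D(m,s\eta)$. Lemma 10 has two consequences here.

- If $m-s\eta<-1$, then $q+1$ agents can be destabilized.
- If $\mu\in D(m,s\eta)$ and $\operatorname{Re}\mu>-1$, then letting $t\to\infty$ in (17) gives $f(\mu):=\mu/(1+\mu)\in\mathcal M_{q+1}$.

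Let $\varepsilon$ exceed the upper bound in (16), and choose $\rho\in(1,s)$ with $\varepsilon(s-1)\rho^{n-2}>n(n-1)$. Suppose that $n$ agents cannot be destabilized. We claim that, for $2\le q\le n-1$, the set $\mathcal M_q$ contains a disc $D(m_q,\eta_q)$ with real center and
$$
m_q\le\frac1q,\qquad\eta_q\ge\frac{\varepsilon(s-1)\rho^{q-2}}{q^2}.\tag{18}
$$

The case $q=2$ was proved above. Given the claim for some $q\le n-1$, the first consequence forces $m_q-s\eta_q\ge-1$, and therefore $m_q-\rho\eta_q>-1$. By the second consequence, $\mathcal M_{q+1}$ contains $f(D(m_q,\rho\eta_q))$. This is the disc with diameter $[f(m_q-\rho\eta_q),f(m_q+\rho\eta_q)]$. Since $f$ is increasing and concave on $(-1,\infty)$, its center is at most $f(m_q)\le1/(q+1)$. Its radius is
$$
\frac{\rho\eta_q}{(1+m_q)^2-\rho^2\eta_q^2}\ge\rho\eta_q\frac{q^2}{(q+1)^2}.
$$
This proves (18).

At $q=n-1$, however, (18) gives $s\eta_q>n/(n-1)\ge1+m_q$. So $n$ agents can be destabilized, a contradiction. The asymptotic statements follow from (16). ∎

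This construction rotates the weight matrices freely. The next theorem shows that two fixed matrices already produce an exponentially small margin.

**Theorem 12.** *Let $\emptyset\ne\mathcal W\subseteq\mathcal W_\kappa$.*

1. *If the matrices in $\mathcal W$ commute pairwise, then $\varepsilon_n(\mathcal W)=1$ for all $n\ge2$.*
2. *Otherwise, there are $\gamma_1,\gamma_2>0$, depending only on one noncommuting pair in $\mathcal W$, such that*
$$
\frac1{2r_n}\le\varepsilon_n(\mathcal W)\le\gamma_1e^{-\gamma_2n}\qquad(n\ge2).
$$
*The upper bound is witnessed by exponentially divergent periodic networks that use only multiples of this pair.*

*Proof.* (Commuting case) In a common orthonormal eigenbasis, (2) splits into $d$ scalar systems, each with gain ratio at most $(1+\varepsilon)/(1-\varepsilon)$. Since the condition numbers are bounded, each scalar system has the same persistent edges as the original network. Lemma 2 applies.

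(Noncommuting case) The lower bound follows from Theorem 8. For the upper bound, we may assume that $\mathcal W=\{W_1,W_2\}$ is a noncommuting pair. The space $\mathbb R^d$ is an orthogonal sum of minimal common invariant subspaces, and at least one of them has dimension two or more. Restricting to it, we may assume that $W_1$ and $W_2$ have no common eigenvector.

Let $\mathcal A$ be the unital algebra they generate, with the Frobenius norm $\|\cdot\|_F$ and unit ball $H_0$. Put $Z_l=e^{-W_l}$ and define
$$
H_{j+1}=\operatorname{conv}\{E(I-Z_l)+E'Z_l:\ E,E'\in H_j,\ l=1,2\}.
$$
These sets are compact, convex, symmetric and increasing in $j$. All constants below depend only on $W_1$ and $W_2$.

*Step 1: $H_k\supseteq4H_0$ for some $k$.* The argument is modeled on the commutation of $L$-projections [15]. Suppose that the convex set $H=\bigcup_jH_j$ is not all of $\mathcal A$. Its support function $\chi$ on $\mathcal A$ is then finite at some nonzero point, and $\chi\ge\|\cdot\|_F$. Choose $G\ne0$ of largest norm $R$ in the compact set $\{\chi\le1\}$. By homogeneity, $\|\cdot\|_F\le R\chi$.

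The definition of $H$ implies
$$
\chi(G(I-Z_l))+\chi(GZ_l)\le\chi(G)\le1.
$$
Hence $\|G(I-Z_l)\|_F+\|GZ_l\|_F\le\|G\|_F$. Equality holds in the Euclidean triangle inequality, so $GZ_l$ is a multiple of $G$ for both values of $l$. A nonzero row of $G$ is then a common eigenvector of $W_1$ and $W_2$, a contradiction.

Thus $H=\mathcal A$. Since $4H_0$ lies in the convex hull of finitely many points, it lies in some $H_k$.

*Step 2: the responses grow exponentially.* Suppose that $I/q+\eta H_j\subseteq\mathcal C_q$, where $j<k$ and $\eta>0$ is small. Put $\beta=q/(q+1)$, choose $E,E'\in H_j$ and $l\in\{1,2\}$, and use in (14)
$$
(X,Y)=\beta\big(W_l,\ (I/q+\eta E(t))W_l\big),
$$
where $E(t)=E$ for $t<1$ and $E(t)=E'$ for $t\ge1$. With $\bar x=c+z/(q+1)$, we obtain
$$
\dot z=-(I+\beta\eta E(t))W_lz,\qquad\dot{\bar x}=\beta^2\eta E(t)W_lz.
$$
Since $W_l\succ0$, the transition matrix of $z$ is $e^{-tW_l}+O(\eta e^{-\alpha t})$ for some $\alpha>0$, uniformly in $q$ and in these choices. Integration shows that $\mathcal M_{q+1}\cap\mathcal A$ contains a matrix
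$$
\frac I{q+1}+\beta^2\eta\big(E(I-Z_l)+E'Z_l+O(\eta)\big).
$$
Now compare support functions in $\mathcal A$, using $H_{j+1}\supseteq H_0$ to absorb the error. We obtain constants $\gamma_3,\eta_0>0$ such that, for $\eta\le\eta_0$,
$$
\frac I{q+1}+\beta^2\eta(1-\gamma_3\eta)H_{j+1}\subseteq\mathcal C_{q+1}.
$$
Decrease $\eta_0$ so that $1-\gamma_3\eta_0\ge2^{-1/k}$. Iterating $k$ times and using Step 1 gives, for $\eta\le\eta_0$,
$$
\frac Iq+\eta H_0\subseteq\mathcal C_q\quad\Longrightarrow\quad\frac I{q+k}+\frac{2q^2}{(q+k)^2}\,\eta H_0\subseteq\mathcal C_{q+k}.\tag{19}
$$

To start the iteration, use (15) with $\sigma=0$ for an initial interval and $\sigma=\pm\varepsilon$ afterwards. This gives $(I\pm\varepsilon Z)/2\in\mathcal M_2$ for every finite product $Z$ of matrices $e^{-tW_l}$ with $t\ge0$. These products span $\mathcal A$, so $I/2+\gamma_4\varepsilon H_0\subseteq\mathcal C_2$ for some $\gamma_4>0$.

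The factor $2q^2/(q+k)^2$ in (19) is at least $3/2$ for all large $q$. Hence there is $\gamma_5>0$ such that, for $q=2+jk$ and all $j\ge0$,
$$
\frac Iq+\min\{\eta_0,\ \gamma_5\varepsilon(3/2)^j\}\,H_0\subseteq\mathcal C_q.\tag{20}
$$

*Step 3: a negative response causes divergence.* Fix a positive integer $\ell$ with $\|I\|_F/(\ell+1/2)\le\eta_0/2$. By (20), there is $q=O(1+\log(1/\varepsilon))$ for which $I/q+\eta_0H_0\subseteq\mathcal C_q$ and $\|I\|_F/q\le\eta_0/2$. Then $\mu I\in\mathcal C_q$ for $\mu=-1/(\ell+1/2)$.

If $\mu I\in\mathcal C_q$ and $\mu>-1$, the choice $(X,Y)=(W_1,\mu W_1)$ in (14) gives $\frac\mu{1+\mu}I\in\mathcal M_{q+1}$. This operation increases $1/\mu$ by one. After $\ell$ applications, we have $-2I\in\mathcal M_{q+\ell}$. The same choice now gives $\dot z=W_1z$, so Lemma 10 destabilizes $q+\ell+1$ agents.

Thus $O(1+\log(1/\varepsilon))$ agents can be destabilized for every $\varepsilon\in(0,1)$. This proves the exponential upper bound. ∎

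## VI. Numerical Results

The following values are evaluations of (4) and (16) for $\kappa=4$, that is, $s=5/4$. The margin bounds are rounded outward.

| $n$ | Error amplification, scalar weights | Error amplification, $\kappa=4$ | Lower bound on margin | Upper bound on margin |
|---|---|---|---|---|
| 50 | 24.5 | $2.8\times10^{4}$ | $1.7\times10^{-5}$ | $0.22$ |
| 100 | 49.5 | $9.8\times10^{8}$ | $5.0\times10^{-10}$ | $1.3\times10^{-5}$ |
| 200 | 99.5 | $2.4\times10^{18}$ | $2.0\times10^{-19}$ | $1.1\times10^{-14}$ |

With one hundred agents, opposite gains that differ by less than $0.003\%$ can therefore produce divergence. For scalar weights, the margin is $1$ in every row.

The example in [4] includes the positive definite weights
$$
\begin{bmatrix}1&1\\1&2\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&0\\0&2\end{bmatrix}.
$$
They do not commute. By Theorem 12, their reciprocity margin is positive for each $n$ and exponentially small as $n$ grows.

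## VII. Conclusion

Under Assumption 1, the integral network determines the set of limits and decides consensus for all matrix-weighted time-varying networks that are sufficiently close to balanced. For positive definite weights of condition number at most $\kappa>1$ in dimension $d\ge2$, the worst-case tolerance to unequal edge gains decays at the exact exponential rate $2\sqrt\kappa/(\kappa+1)$ per agent. Among positive definite families with bounded condition numbers, exactly the commuting ones have a margin bounded away from zero uniformly in the network size. The polynomial factor in (16), and the sharp rate for general balanced reference networks, remain open.
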